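\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\M}{\mathsf{M}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}
\title{Strong Converses and Optimal Expected Rates in Cascaded Estimation and Detection with Markov Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cascades, and more generally rooted trees, in which every terminal acts once and may have to estimate a function of the observations or test a binary hypothesis. We assume finite alphabets, memoryless observations that form a Markov chain along the tree, bounded distortion measures that each involve one path from the root, and an alternative hypothesis of full support. For every $\delta>0$ there is a $c>0$ such that any code of large blocklength $n$ that succeeds with probability $e^{-cn}$ can be turned into one that succeeds with probability $1-e^{-cn}$, at a loss of $\delta$ in rates, distortions, and type-II error exponents. An exponential strong converse follows for all these networks. The proof needs no formula for the rate region. It therefore covers problems whose regions are open, including cascade multiterminal source coding and source coding for many decoders with arbitrary side information. The strong converse extends to estimation in linear Gaussian trees with quadratic distortions and bounded power. For finite alphabets we also determine the region under expected rate constraints in terms of the maximum-rate regions: the multiplexing strategy of Hamad, Wigger, and Sarkiss is optimal for all error tolerances.
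\end{abstract}

\begin{IEEEkeywords}
Multi-hop, strong converse, lossy source coding, distributed hypothesis testing, expected rate constraints.
\end{IEEEkeywords}

\section{Introduction}

In many sensor networks, data pass through a cascade of terminals, each of which combines what it hears with its own measurements. Some terminals have to detect an event, and others have to reconstruct a signal within a given distortion. A basic question is how the required rates depend on the probability with which these tasks may fail.

Under \emph{maximum rate constraints} one expects no dependence, that is, a strong converse. This is known for several source networks \cite{AGK,GuEffros}, for the Wyner--Ziv problem \cite{Oohama,TyagiWatanabe}, and for multi-hop testing against independence with Markov observations \cite{CaoZhouTan,HWSstrong}. These proofs pass through a single-letter formula for the region. For most lossy network problems no such formula is available, even for a two-hop cascade \cite{CuffSuElGamal} or for one encoder with two decoders \cite{HeegardBerger,TimoChanGrant}. Some results do without a formula. Ahlswede and Csisz\'ar proved the strong converse for single-hop testing under a positivity assumption \cite{AhlswedeCsiszar}. For networks that carry independent messages, Kosut and Kliewer reduced the question to edge removal properties \cite{KosutKliewer}.

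Under \emph{expected rate constraints}, a tolerance $\epsilon$ lowers the rate by the factor $1-\epsilon$ in point-to-point compression \cite{KPV} and in single-hop testing against independence \cite{SW}. Hamad, Wigger, and Sarkiss \cite{HWS} considered testing against independence over a Markov cascade whose two decision centers have different tolerances. They showed that it is optimal to multiplex maximum-rate codes, one for each subset of the centers. In \cite{HWSjournal} they treated more hops and asked about other hypotheses and other networks. Their converses also rely on single-letter formulas.

We show that both the strong converse and the optimality of multiplexing follow from the Markov structure alone. We consider finite-alphabet memoryless trees in which the terminals act once, from the root outwards. Each distortion measure involves one path from the root, and the alternative hypothesis has full support. Theorem~\ref{thm:amp} converts a code that rarely succeeds into one that almost always succeeds. It gives an exponential strong converse for several problems for which, to our knowledge, none was known in general (Corollary~\ref{cor:list}). It also gives the region under expected rate constraints (Theorem~\ref{thm:exp}). Theorem~\ref{thm:gauss} extends the strong converse to linear Gaussian estimation.

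In the converted code, each terminal replaces its observation by a nearby sequence on which the original code does well. Concentration of measure shows that such a sequence exists, an idea that goes back to \cite{AGK} and is used in \cite{AhlswedeCsiszar,KosutKliewer}. The obstacle in lossy problems is that the terminal cannot recognize this sequence, because the distortion depends on upstream data that it does not have. We overcome this by forwarding a small random sample of the upstream data. The terminal simulates everything downstream of it for each nearby candidate, and scores the outcome on the sample. Selecting from a finite list by means of a random sample is standard in statistical learning \cite{DGL}.

The simulation is where the Markov structure is needed. We do not settle two-hop testing without the Markov chain, or networks with several encoders that do not hear each other.

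\textit{Notation:} Bit-strings are written in sans serif font, and $\len(\m)$ is the length of $\m$. Rates are in bits. Exponents and the binary entropy function $h_b$ are in nats. The Hamming distance is $d_H$, and inequalities between vectors hold componentwise.

\section{System Model}\label{sec:model}

Terminals $0,1,\ldots,K$ are the vertices of a tree with root $0$. A cascade is the case of a path. Terminal $k$ observes $Y_k^n\in\mathcal{Y}_k^n$ and produces an \emph{action} $A_k^n\in\mathcal{A}_k^n$, which may be a reconstruction, a channel input, or both. All alphabets are finite, and parents act before their children.

Under $\Hy=0$, the sequence $Y_0^n$ is i.i.d.\ according to a pmf $P_0$ that is not a point mass, and
\begin{equation}\label{eq:markov}
(Y_{j,i})_{j\text{ child of }k}\sim W_k(\,\cdot\,|\,Y_{k,i},A_{k,i}),\qquad i=1,\ldots,n,
\end{equation}
with fresh independent randomness for each $k$ and $i$. We call $(P_0,\{W_k\})$ the \emph{null law}. For a cascade in which $W_k$ ignores the action, \eqref{eq:markov} is the Markov chain $Y_0\to Y_1\to\cdots\to Y_K$. Dependence on the action models a noisy channel. The observations of siblings may be arbitrarily correlated.

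Under $\Hy=1$, the tuples $(Y_{0,i},\ldots,Y_{K,i})$ are i.i.d.\ according to a pmf $Q$ on $\mathcal{Y}=\prod_k\mathcal{Y}_k$ with $q\triangleq\min_y Q(y)>0$. Unless stated otherwise, probabilities and expectations refer to $\Hy=0$.

There is a finite set of noiseless links. On link $e$, one terminal sends a bit-string $\M_e$, which is heard by some of its descendants. We require:
\begin{itemize}
\item[(L1)] Every terminal other than the root hears a link from its parent. The rate of this link may be zero.
\item[(L2)] If a terminal hears a link, then so does every terminal between it and the sender.
\end{itemize}

There are $T$ \emph{tasks}. Task $t$ is located at one terminal, which produces a guess $\hat{\Hy}_t\in\{0,1\}$. The task has a distortion measure $d_t$ with values in $[0,1]$. It is a function of the observation and action letters on the path from the root to that terminal, both ends included. We say that task $t$ is \emph{fulfilled at level $D$} if $\hat{\Hy}_t=0$ and the average of $d_t$ over the $n$ positions is at most $D$. Its type-II error probability is
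\begin{equation}
\beta_t\triangleq\Pr[\hat{\Hy}_t=0\,|\,\Hy=1].
\end{equation}
A \emph{code} specifies each terminal's action, messages, and guesses as functions of its observation and of the messages it hears.

Fix levels $D_t\ge0$ and exponents $\theta_t$. A pure detection task has $d_t\equiv0$, and a pure estimation task has $\theta_t=0$. If all tasks are estimation tasks, $Q$ plays no role and can be taken uniform.

\begin{definition}\label{def:max}
For $\I\subseteq\{1,\ldots,T\}$, the \emph{maximum-rate region} $\Rg_\I$ is the set of vectors $\bR=(R_e)\ge0$ such that, for every $\delta>0$ and all large $n$, some code satisfies
\begin{subequations}\label{eq:max}
\begin{align}
&\len(\M_e)\le n(R_e+\delta)\quad\text{for all $e$ and all observations},\\
&\beta_t\le e^{-n(\theta_t-\delta)}\quad\text{for all } t\in\I,\\
&\Pr[\text{every $t\in\I$ is fulfilled at level }D_t+\delta]\ge1-\delta.
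\end{align}
\end{subequations}
\end{definition}

\begin{definition}\label{def:exp}
For tolerances $\epsilon_1,\ldots,\epsilon_T\in[0,1)$, the \emph{expected-rate region} $\Rg^*(\epsilon_1,\ldots,\epsilon_T)$ is the set of vectors $\bR\ge0$ such that, for every $\delta>0$ and all large $n$, some code satisfies, for all $e$ and $t$,
\begin{subequations}
\begin{align}
&\E[\len(\M_e)]\le n(R_e+\delta),\qquad \beta_t\le e^{-n(\theta_t-\delta)},\\
&\Pr[\text{$t$ is not fulfilled at level }D_t+\delta]\le\epsilon_t+\delta.
\end{align}
\end{subequations}
\end{definition}

\begin{lemma}\label{lem:basic}
The region $\Rg_\I$ is closed and convex. It does not change if ``all large $n$'' is replaced by ``infinitely many $n$'' in Definition~\ref{def:max}.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lemma}.
\end{IEEEproof}

\section{Main Results}

The first result shows that a very small success probability can be amplified at almost no cost.

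\begin{thm}\label{thm:amp}
Consider the model of Section~\ref{sec:model}. For every $\delta\in(0,1)$ there exist $c\in(0,\delta]$ and $n_0$, depending only on $\delta$, $K$, $T$, $q$, and the alphabet sizes, with the following property.

Suppose that a code of blocklength $n\ge n_0$ has message lengths at most $L_e$, type-II error probabilities $\beta_t$, and
\begin{equation}\label{eq:hyp}
\Pr[\text{every $t\in\I$ is fulfilled at level }D_t]\ge e^{-cn}.
\end{equation}
Then some code of the same blocklength has message lengths at most $L_e+\delta n$, type-II error probabilities at most $e^{\delta n}\beta_t$, and
\begin{equation}\label{eq:concl}
\Pr[\text{every $t\in\I$ is fulfilled at level }D_t+\delta]\ge1-e^{-cn}.
\end{equation}
Such a code also exists if \eqref{eq:concl} is evaluated under a second null law, in which $P_0$ and each $W_k(\cdot|y,a)$ are changed by at most $c$ in total variation.
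\end{thm}
\begin{IEEEproof}
The new code is described in Section~\ref{sec:scheme} and analyzed in Appendix~\ref{app:analysis}.
\end{IEEEproof}

\begin{corollary}[Exponential strong converse]\label{cor:sc}
If $\bR\ge0$ lies outside $\Rg_\I$, then there is a $c>0$ such that, for all large $n$, every code with $\len(\M_e)\le n(R_e+c)$ for all $e$ and $\beta_t\le e^{-n(\theta_t-c)}$ for all $t\in\I$ satisfies
\begin{equation}
\Pr[\text{every $t\in\I$ is fulfilled at level }D_t+c]<e^{-cn}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lem:basic}, there is a $\delta>0$ such that for all large $n$ no code satisfies \eqref{eq:max} with $2\delta$ in place of $\delta$. Take $c\le\delta$ from Theorem~\ref{thm:amp}. For large $n$, the theorem would turn any code violating the corollary into such a code.
\end{IEEEproof}

The last sentence of Theorem~\ref{thm:amp} also makes the regions uniformly continuous in the null law. A change of at most $c$ in this law costs at most $\delta$ in each rate, level, and exponent.

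We next list some special cases. We know of no general single-letter characterization for any of them.

\begin{corollary}\label{cor:list}
For finite-alphabet memoryless sources and channels and bounded distortion measures, the probability of meeting all distortion constraints decays exponentially outside the achievable region in each of the following problems:
\begin{enumerate}
\item[(a)] Cascade multiterminal source coding with any pair of correlated sources \cite{CuffSuElGamal}, also when the receiver hears the first message, as in \cite{KaspiBerger}.
\item[(b)] Lossy coding or function computation over a cascade of any length whose observations form a Markov chain. This includes independent sources, and the physically degraded case of \cite{VTD}.
\item[(c)] Coding by one encoder for any number of decoders with arbitrarily correlated side information, each hearing a nonempty subset of the descriptions \cite{HeegardBerger,TimoChanGrant,TianDiggavi}.
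\item[(d)] Lossy transmission over a broadcast channel with positive capacity to each receiver and arbitrary side information at the receivers \cite{NTG}.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Problems (a)--(c) are instances of the model. In (a) the receiver's observation is constant, and in (c) all decoders are children of the root, so \eqref{eq:markov} does not restrict the sources in these two cases.

For (d), let $A_0$ be the channel input, and let $Y_k$ consist of the channel output and the side information of receiver $k$. Add a link of rate zero to each receiver. This does not enlarge the distortion region. Indeed, $\delta n$ bits per receiver can be sent reliably in $O(\delta n)$ further channel uses, and ignoring the corresponding source letters adds $O(\delta)$ to the distortions. Corollary~\ref{cor:sc} now applies with $\bR=0$.
\end{IEEEproof}

The second result concerns expected rate constraints.

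\begin{thm}\label{thm:exp}
In the model of Section~\ref{sec:model}, the region $\Rg^*(\epsilon_1,\ldots,\epsilon_T)$ is the set of all $\bR$ satisfying
\begin{subequations}\label{eq:mux}
\begin{equation}
\bR\ge\sum_{\I:\,\sigma_\I>0}\sigma_\I\,\bR_\I
\end{equation}
for some pmf $(\sigma_\I)$ on the subsets of $\{1,\ldots,T\}$ and some vectors $\bR_\I\in\Rg_\I$, one for each $\I$ with $\sigma_\I>0$, such that
\begin{equation}\label{eq:tol}
\sum_{\I\not\ni t}\sigma_\I\le\epsilon_t,\qquad t=1,\ldots,T.
\end{equation}
\end{subequations}
In particular, $\Rg^*(\epsilon)=(1-\epsilon)\,\Rg_{\{1\}}$ when there is a single task.
\end{thm}
\begin{IEEEproof}
Both directions are proved in Section~\ref{sec:exp}.
\end{IEEEproof}

For two-hop testing against independence, the regions $\Rg_\I$ follow from \cite{SWW}. Since $\Rg_\I$ shrinks as $\I$ grows, \eqref{eq:tol} can be met with equality. Writing $\sigma_{\{1,2\}}=\sigma$ and $\sigma_{\{t\}}=1-\epsilon_t-\sigma$ then gives \cite[Theorem~1]{HWS}.

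\begin{example}
One encoder sends a common message to two decoders with arbitrary side information and tolerances $\epsilon_1\le\epsilon_2$. Let $r_1$ and $r_2$ be their Wyner--Ziv rates, assumed finite. Let $r_{12}$ be the least maximum rate that serves both. The least expected rate is
\begin{equation}
(1-\epsilon_2)\,r_{12}+(\epsilon_2-\epsilon_1)\,r_1.
\end{equation}
It is attained with $\sigma_{\{1,2\}}=1-\epsilon_2$ and $\sigma_{\{1\}}=\epsilon_2-\epsilon_1$. Conversely, $0\le r_{12}-r_1\le r_2$, so every choice in \eqref{eq:mux} costs at least
\[
(\sigma_{\{1,2\}}+\sigma_{\{1\}})r_1+(\sigma_{\{1,2\}}+\sigma_{\{2\}})(r_{12}-r_1)\ge(1-\epsilon_1)r_1+(1-\epsilon_2)(r_{12}-r_1).
\]
For degraded side information, $r_{12}$ is given by the single-letter formula of \cite{HeegardBerger}.
\end{example}

Finally, consider the \emph{linear Gaussian model}. The tree and the links are as before, and all tasks are estimation tasks. The letters are real vectors of fixed dimensions, $P_0$ is standard Gaussian, and each child $j$ of a terminal $k$ observes
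\begin{equation}
Y_{j,i}=F_jY_{k,i}+G_jA_{k,i}+Z_{j,i}.
\end{equation}
Here $F_j$ and $G_j$ are fixed matrices, and $Z_{j,i}$ is fresh standard Gaussian noise that may be correlated between siblings. Actions satisfy $\sum_i|A_{k,i}|^2\le n\Gamma_k$ for given $\Gamma_k<\infty$. Each $d_t$ is the squared norm of a linear function of the letters on its path.

\begin{thm}\label{thm:gauss}
In the linear Gaussian model, Theorem~\ref{thm:amp} holds without its last sentence, with $c$ and $n_0$ depending on $\delta$, the model, and an upper bound on the levels. Corollary~\ref{cor:sc} holds as well.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:gauss}.
\end{IEEEproof}

The power bound does not restrict the reconstruction of a Gaussian source. The source sequence lies in a ball of radius $O(\sqrt n)$ except with exponentially small probability, and projecting onto this ball then does not increase the error. Theorem~\ref{thm:gauss} thus covers the quadratic Gaussian problem of \cite{CuffSuElGamal} with any nonsingular source covariance. By the argument for Corollary~\ref{cor:list}(d), it also covers a Gaussian source sent over a Gaussian broadcast channel at any rational bandwidth ratio.

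\section{General Amplification Scheme}\label{sec:scheme}

We construct the code of Theorem~\ref{thm:amp}. Set
\begin{equation}
\kappa=K+1,\quad b=\Big\lceil\log_2\prod_k|\mathcal{Y}_k||\mathcal{A}_k|\Big\rceil,\quad
\lambda=\frac{\delta}{4\kappa},\quad N=\Big\lfloor\frac{\delta n}{\kappa b}\Big\rfloor,\quad
\nu=\frac{\delta\lambda^2}{\kappa b},
\end{equation}
so that $2N\lambda^2\ge\nu n$ for large $n$. Choose $\rho\in(0,\delta/2]$ with
\begin{equation}\label{eq:rho}
h_b(\rho)+\rho\ln(1/q)\le\nu/2,
\end{equation}
and set
\begin{equation}\label{eq:c}
r=\frac{\rho n}{2\kappa^2},\qquad c=\frac13\min\Big\{\frac{\rho^2}{8\kappa^4},\frac\nu2\Big\}.
\end{equation}
For each terminal $k$, draw a \emph{sample} $S_k$ of $N$ positions. All positions are uniform on $\{1,\ldots,n\}$ and independent of each other and of the randomness that generates the observations. All terminals know the samples, which will be fixed at the end of the analysis.

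Consider a terminal $k$, a tuple $\m$ of messages that it may hear, and a sequence $y\in\mathcal{Y}_k^n$. By (L2), every message that enters the subtree of $k$ from outside is part of $\m$. We can therefore run the original code on this subtree, starting from $(\m,y)$ and drawing the observations of the descendants from \eqref{eq:markov} under the original null law. Call the random outcome the \emph{continuation}. Its distribution depends only on $(\m,y)$.

A \emph{context} $x$ is a list of observation and action sequences for the proper ancestors of $k$. A context and a continuation together determine the guesses and distortions of all tasks in the subtree. For $s\ge0$, define
\begin{equation}
V_k^{s}(x,\m,y)\triangleq\Pr[\text{every $t\in\I$ in the subtree of $k$ is fulfilled at level }D_t+s],
\end{equation}
where the probability is over the continuation. Define $\hat V_k^{s}(x,\m,y)$ in the same way, but with the distortions averaged over the $N$ positions of $S_k$. The quantity $\hat V_k^s$ depends on $x$ only through its letters at these positions.

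In the new code, each terminal selects a \emph{virtual observation}. Let $x_k$ be the context formed by the virtual observations and the actions of the proper ancestors of $k$. Let $\m_k$ be the messages that $k$ hears, without the prefixes introduced below. A terminal $k$ at depth $h$, where the root has depth $0$, proceeds as follows.
\begin{enumerate}
\item It forms the set of candidates
\begin{equation}
\mathcal{C}_k=\{y:\ d_H(y,Y_k^n)\le2(h+1)r\}.
\end{equation}
\item It selects a $\tilde Y_k^n\in\mathcal{C}_k$ that maximizes $\hat V_k^{(2h+1)\lambda}(x_k,\m_k,\cdot)$.
\item It computes its action, guesses, and messages by applying the original code to $(\m_k,\tilde Y_k^n)$.
\item It adds a prefix of fixed length to each outgoing message. For every proper descendant $j$, the prefix lists the letters of $(x_k,\tilde Y_k^n,A_k^n)$ at the positions of $S_j$.
\end{enumerate}
By (L1), the parent's prefix supplies all letters of $x_k$ needed in steps 2 and 4. Appendix~\ref{app:analysis} shows that this code has the properties claimed in Theorem~\ref{thm:amp}.

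\section{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}

\subsection{Achievability}

We use the multiplexing strategy of \cite{HWS,HWSjournal}. From its first $\lceil\sqrt n\rceil$ letters, the root computes a set $J$ of tasks in the support of $(\sigma_\I)$, with $\Pr[J=\I]\to\sigma_\I$. This is possible because $P_0$ is not a point mass. A $T$-bit flag describing $J$ is passed down the tree.

If $J=\I$, the terminals apply a code for $\bR_\I\in\Rg_\I$ to the remaining letters, and all tasks outside $\I$ declare $1$. The flag and the discarded letters change the rates, distortions, and exponents by $o(1)$. Each $\beta_t$ is at most the sum of the corresponding probabilities of the at most $2^T$ codes. By \eqref{eq:mux}, all requirements of Definition~\ref{def:exp} are met.

\subsection{Converse}

Let $\bR\in\Rg^*(\epsilon_1,\ldots,\epsilon_T)$, and take codes that satisfy Definition~\ref{def:exp} with $\delta=\delta_n\to0$. Each message is a function of the observations, so it takes at most $|\mathcal{Y}|^n$ values. Order these values by length and replace the $j$th one by the $j$th shortest bit-string. No length increases, and afterwards $\len(\M_e)\le n\log_2|\mathcal{Y}|$.

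Let $J_n$ be the random set of tasks $t$ that are fulfilled at level $D_t+\delta_n$, and let $\Lambda_n=(\len(\M_e)/n)_e$. The pair $(J_n,\Lambda_n)$ takes values in a fixed compact set. Along a subsequence it therefore converges in distribution to a pair $(J,\Lambda)$, which satisfies
\begin{equation}\label{eq:limit}
\E[\Lambda]\le\bR,\qquad\Pr[t\notin J]\le\epsilon_t\quad\text{for all }t.
\end{equation}

We claim that every point $(\I,\mathbf{u})$ in the support of $(J,\Lambda)$ has $\mathbf{u}\in\Rg_\I$. Suppose not, and let $c$ be the constant of Corollary~\ref{cor:sc} for $\mathbf{u}$. Along the subsequence, the event
\begin{equation}\label{eq:event}
J_n=\I\quad\text{and}\quad\len(\M_e)<n(u_e+c/2)\ \text{ for all }e
\end{equation}
eventually has probability bounded away from zero.

Modify the code by adding an abort flag to each message. A message longer than $n(u_e+c/2)$ is replaced by an abort. A terminal that hears an abort sends aborts on all its links, takes a fixed action, and declares $1$. The modified code has lengths at most $n(u_e+c/2)+1$. A terminal that hears no abort hears the same messages as before, so no $\beta_t$ increases. On the event \eqref{eq:event} the two codes run identically. The modified code hence fulfills all tasks in $\I$ with probability bounded away from zero. This contradicts Corollary~\ref{cor:sc} and proves the claim.

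Set $\sigma_\I=\Pr[J=\I]$ and $\bR_\I=\E[\Lambda|J=\I]$. By the claim and Lemma~\ref{lem:basic}, $\bR_\I\in\Rg_\I$ whenever $\sigma_\I>0$. Now \eqref{eq:limit} is \eqref{eq:mux}.

The formula for a single task follows because $0\in\Rg_\emptyset$ and because increasing the rates preserves membership in $\Rg_{\{1\}}$.

\appendices

\section{Analysis of the Scheme in Section~\ref{sec:scheme}}\label{app:analysis}

\subsection{Rates and Type-II Error Probabilities}

The bounds of this subsection hold for every choice of the samples. Each prefix has at most $KNb\le\delta n$ bits, which proves the bound on the lengths.

Each of the $\kappa$ terminals changes at most $2\kappa r$ letters. The tuples of true and virtual observations therefore differ in at most $\rho n$ positions. By induction from the root, the guesses of the new code on the true tuple are those of the original code on the virtual tuple.

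Fix $\tilde y\in\mathcal{Y}^n$ and a set of $\lfloor\rho n\rfloor$ positions. The tuples that agree with $\tilde y$ outside this set have total $Q^n$-probability at most $q^{-\rho n}Q^n(\tilde y)$. Sum over all such sets, and over all $\tilde y$ on which the original code has $\hat{\Hy}_t=0$. By \eqref{eq:rho}, the new type-II error probability is at most
\begin{equation}
e^{nh_b(\rho)}q^{-\rho n}\beta_t\le e^{\nu n/2}\beta_t\le e^{\delta n}\beta_t.
\end{equation}
Since $|\mathcal{Y}_k|\le1/q$, a similar count gives
\begin{equation}\label{eq:list}
|\mathcal{C}_k|\le e^{nh_b(\rho)}|\mathcal{Y}_k|^{\rho n}\le e^{\nu n/2}.
\end{equation}

\subsection{Success Probability}

The true observations follow the second null law, which may equal the original one. Let $p_h=4^{-h}e^{-cn}$. Call a terminal $k$ at depth $h$ \emph{good} if
\begin{equation}\label{eq:good}
V_k^{2(h+1)\lambda}(x_k,\m_k,\tilde Y_k^n)\ge p_{h+1}.
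\end{equation}
We bound the probability that $k$ is not good, given that it is the root or has a good parent. Condition on the true observations and the samples of the proper ancestors of $k$. This fixes $x_k$ and $\m_k$, which we drop from the notation. The sample $S_k$ has so far affected only the prefixes, so it is independent of these variables and of $Y_k^n$.

\emph{Step 1: A suitable candidate exists.}
Let $Y'$ have the product distribution that the original null law assigns to the observation of $k$, given the parent's \emph{virtual} observation and its action. For the root, let $Y'\sim P_0^n$. The tasks in the subtree of $k$ are among those in the subtree of its parent. Hence \eqref{eq:good} for the parent, or \eqref{eq:hyp} for the root, gives $\E[V_k^{2h\lambda}(Y')]\ge p_h$. Because $V_k^{2h\lambda}\le1$,
\begin{equation}\label{eq:G}
\G\triangleq\{y:V_k^{2h\lambda}(y)\ge p_h/2\}\quad\text{satisfies}\quad\Pr[Y'\in\G]\ge p_h/2.
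\end{equation}

Let $\mu=\E[d_H(Y',\G)]$. By McDiarmid's inequality \cite{McDiarmid}, $d_H(Y',\G)$ deviates from $\mu$ by at least $a$ in a given direction with probability at most $e^{-2a^2/n}$. Applying this to both tails,
\begin{equation}
\Pr[Y'\in\G]\,\Pr[d_H(Y',\G)\ge r]\le e^{-2\mu^2/n-2\max\{r-\mu,0\}^2/n}\le e^{-r^2/n}.
\end{equation}

Couple $Y'$ with the true observation $Y_k^n$ by independent maximal couplings of their letters. The parent changed at most $2hr$ positions. At each other position the two letters differ with probability at most $c\le r/(2n)$. By Hoeffding's inequality \cite{Hoeffding}, more than $r$ of these other positions differ with probability at most $e^{-r^2/(2n)}$.

Outside the two exceptional events, $d_H(Y_k^n,\G)\le2hr+r+r$. With \eqref{eq:c} we obtain
\begin{equation}\label{eq:step1}
\Pr[\mathcal{C}_k\cap\G=\emptyset]\le\frac{2e^{-r^2/n}}{p_h}+e^{-r^2/(2n)}\le\frac{3e^{-3cn}}{p_h}.
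\end{equation}

\emph{Step 2: The sample is accurate for all candidates.}
Condition also on $Y_k^n$, which fixes $\mathcal{C}_k$. For $y\in\mathcal{C}_k$, let $B(y)$ be the probability over the continuation that, for some task in the subtree, the sample average and the full average of the distortion differ by more than $\lambda$. This is a function of $S_k$.

For a fixed continuation, each sample average is the mean of $N$ i.i.d.\ variables in $[0,1]$ whose expectation is the full average. Hoeffding's inequality, averaged over the continuation, gives
\begin{equation}
\E[B(y)]\le2Te^{-2N\lambda^2}\le2Te^{-\nu n}.
\end{equation}
Markov's inequality and a union bound over the candidates, with \eqref{eq:list}, then yield
\begin{equation}\label{eq:step2}
\Pr\Big[\max_{y\in\mathcal{C}_k}B(y)>\frac{p_h}{8}\Big]\le\frac{16Te^{-\nu n/2}}{p_h}\le\frac{16Te^{-3cn}}{p_h}.
\end{equation}

\emph{Step 3: The terminal is good.}
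By the definition of $B$, every candidate $y$ satisfies
\begin{equation}\label{eq:sandwich}
V_k^{2h\lambda}(y)-B(y)\le\hat V_k^{(2h+1)\lambda}(y)\le V_k^{2(h+1)\lambda}(y)+B(y).
\end{equation}
Suppose that neither of the events in \eqref{eq:step1} and \eqref{eq:step2} occurs, and take $y^*\in\mathcal{C}_k\cap\G$. Since $\tilde Y_k^n$ maximizes the middle term of \eqref{eq:sandwich},
\begin{equation}
V_k^{2(h+1)\lambda}(\tilde Y_k^n)\ge\hat V_k^{(2h+1)\lambda}(y^*)-\frac{p_h}{8}\ge\frac{p_h}{2}-\frac{p_h}{4}=p_{h+1}.
\end{equation}

\emph{Step 4: All tasks are fulfilled.}
Summing over the terminals, all of them are good except with probability at most
\begin{equation}
\kappa(3+16T)\,4^Ke^{-2cn}\le e^{-cn}\qquad\text{for }n\ge n_0.
\end{equation}
Whether a task located at $k$ itself is fulfilled on the virtual sequences is determined by $(x_k,\m_k,\tilde Y_k^n)$. If $k$ is good, the probability in \eqref{eq:good} is positive. Every such task $t\in\I$ thus has $\hat{\Hy}_t=0$ and virtual distortion at most $D_t+2\kappa\lambda=D_t+\delta/2$. Passing to the true observations changes at most $\rho n\le\delta n/2$ positions, so the true distortion is at most $D_t+\delta$.

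This proves \eqref{eq:concl} on average over the samples, and hence for some fixed choice of them.

\section{Proof of Lemma~\ref{lem:basic}}\label{app:lemma}

Closedness is immediate from Definition~\ref{def:max}. A string of length at most $L$ can be represented by exactly $\lfloor L\rfloor+1$ bits, so codes can be concatenated at a cost of one bit per link and block.

For convexity, apply two codes to disjoint parts of the block, and declare $0$ only if both do. Lengths and total distortions add, type-II error probabilities multiply, and the failure probabilities at most add.

For the last claim, fix $\delta<1/2$ and a code of blocklength $\ell\ge1/\delta$ that satisfies \eqref{eq:max}. Apply it to $m=\lfloor n/\ell\rfloor$ blocks, and declare $0$ if at least $(1-2\delta)m$ blocks do. The rates are at most $R_e+2\delta$. By the law of large numbers, with probability tending to one, at least $(1-2\delta)m$ blocks fulfill all tasks in $\I$. In that case all guesses in $\I$ are $0$, and the distortions are at most $D_t+3\delta+\ell/n$. The new type-II error probabilities are at most $2^m\beta_t^{(1-2\delta)m}$, so their exponents are at least $\theta_t-O(\delta)$ for large $n$. Since $\delta$ is arbitrary, the claim follows.

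\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We change the samples and the candidate sets, and keep the rest of Section~\ref{sec:scheme}. Let $\|\cdot\|$ be the Euclidean norm divided by $\sqrt n$. The letter $C$ denotes constants that depend only on the model and on the upper bound $\bar D$ on the levels. We keep $\lambda=\delta/(4\kappa)$, and choose small positive numbers $\xi$, $\tau$, and $\gamma_0$ in this order. Set
\[
N=\lfloor\tau n\rfloor,\qquad \nu=\tau\xi^2/9,\qquad \gamma_{h+1}=\sqrt{\gamma_h},\qquad c=\gamma_0^2.
\]

\emph{Samples.}
Replace $S_k$ by an $N\times n$ matrix with i.i.d.\ $\mathcal{N}(0,1/N)$ entries, applied to each scalar component of a sequence. For a fixed $w\in\mathbb{R}^n$, the chi-square tail bound gives, for large $n$,
\begin{equation}\label{eq:JL}
\Pr\big[\,\big|\|S_kw\|-\|w\|\big|>\xi\|w\|\,\big]\le2e^{-N\xi^2/8}\le2e^{-\nu n}.
\end{equation}
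The actions have bounded norm, and the virtual observations defined below lie within a bounded distance of the true ones. Except with probability $Ce^{-\nu n}$, all projected contexts therefore have norm at most $C$. Each terminal describes its projections to within $\xi$ by a net of this ball, and forwards those of its ancestors. This takes at most $CN\log(1/\xi)\le\delta n$ bits when $\tau$ is small.

Terminal $k$ estimates a root-mean-square distortion $u$ by applying the linear map in $d_t$ to the quantized projection of the context and the projection of the continuation. If the event in \eqref{eq:JL} occurs for no component of the error sequence, the estimate $\hat u$ satisfies $|\hat u-u|\le\xi u+C\xi$. For small $\xi$, this gives $|\hat u^2-u^2|\le\lambda$ whenever $\min\{u^2,\hat u^2\}\le\bar D+1$.

Let $B(y)$ now be the probability over the continuation that the event in \eqref{eq:JL} occurs for some component of some error sequence. Then $\E[B(y)]\le Ce^{-\nu n}$, and \eqref{eq:sandwich} holds whenever the projected context lies in the ball.

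\emph{Candidates.}
Let terminal $k$ have depth $h$ and observation letters of dimension $d\ge1$. (If it has no observation, Step 1 is trivial.) Draw $\lceil e^{\nu n/2}\rceil$ independent vectors $\zeta\sim\mathcal{N}(0,\gamma_hI_{dn})$. The set $\mathcal{C}_k$ consists of $Y_k^n$ and of those $Y_k^n+\zeta$ with $\|\zeta\|^2\le4d\gamma_h$.

Define $Y'$ and $\G$ as in \eqref{eq:G}, and let $f(y)=\Pr[y+\zeta\in\G]$. If $\phi_v$ is the $\mathcal{N}(0,v)$ density, then
\[
\int\frac{\phi_1^2}{\phi_{1+\gamma}}=\frac{1+\gamma}{\sqrt{1+2\gamma}}\le e^{\gamma^2/2}.
\]
The Cauchy--Schwarz inequality thus gives
\begin{equation}
(p_h/2)^2\le\Pr[Y'\in\G]^2\le e^{dn\gamma_h^2/2}\,\E[f(Y')].
\end{equation}
Since $c\le\gamma_h^2$, the set $\mathcal{F}=\{f\ge e^{-C\gamma_h^2n}\}$ contains $Y'$ with probability at least $e^{-C\gamma_h^2n}$. Gaussian concentration for the distance to $\mathcal{F}$ gives
\[
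\Pr[Y'\in\mathcal{F}]\,\Pr\Big[\inf_{y'\in\mathcal{F}}\|Y'-y'\|\ge a\Big]\le e^{-na^2/4}.
\]
So $Y'$ is within $C\gamma_h$ of $\mathcal{F}$ except with probability $e^{-3cn}$.

Couple $Y_k^n$ and $Y'$ through the same noise. They coincide at the root, and otherwise $\|Y_k^n-Y'\|\le C\sqrt{\gamma_{h-1}}=C\gamma_h$. A second use of the Cauchy--Schwarz inequality gives
\begin{equation}
f(y')^2\le f(y)\,e^{n\|y-y'\|^2/\gamma_h}\qquad\text{for all }y,y'.
\end{equation}
Consequently $f(Y_k^n)\ge e^{-C\gamma_hn}$, except with probability $e^{-3cn}$.

Also $\Pr[\|\zeta\|^2>4d\gamma_h]\le e^{-n/2}$. For small $\gamma_0$, each draw therefore yields a candidate in $\G$ with probability at least $e^{-\nu n/4}$. All draws fail with probability at most $\exp(-e^{\nu n/4})$. This replaces Step 1.

\emph{Conclusion.}
Steps 2--4 now apply, with constants $C$ in place of the explicit factors and with $\gamma_0$ so small that $3c\le\nu/2$. The true and virtual root-mean-square distortions differ by at most $C\sqrt{\gamma_K}$, which adds at most $\delta/2$ to the distortions for small $\gamma_0$. Fixing the matrices and the vectors $\zeta$ gives a deterministic code.

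Corollary~\ref{cor:sc} further requires the last claim of Lemma~\ref{lem:basic}. By the power bounds, the distortion of a block has a second moment that is bounded uniformly in the blocklength. A code satisfying \eqref{eq:max} thus has mean distortions at most $D_t+\delta+C\sqrt\delta$. Concatenating it and applying the law of large numbers proves that claim.

\end{document}
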